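# Deep Monotonic Networks Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sill's monotonic networks take maxima and minima of hyperplanes with nonnegative weights. His universal approximation theorem uses on the order of $(D/\epsilon)^D$ groups of hyperplanes for a target with $D$ inputs and partial derivatives bounded by one. We show that the same units, arranged in more layers, achieve a size subexponential in $D$. For every monotonic function from $[0,1]^D$ to $[0,1]$ and every product distribution, there is a network of size $\exp(O((D/\epsilon)^{2/3}\log^2(D/\epsilon)))$ with mean absolute error at most $\epsilon$. The target need not be differentiable or even continuous. Counting arguments show that no such bound holds for uniform error or for arbitrary distributions, and that the power of $D$ cannot fall below $1/2$.

## 1 Introduction

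Building prior knowledge into a model guarantees that the model will respect it, but may make the model much larger. For monotonicity this is a real danger. Forbidding negative weights can increase exponentially the size needed to approximate a particular monotonic function (Mikulincer and Reichman, 2022). We ask how large a sign-constrained network must be to approximate an arbitrary one.

Theorem 3.1 of Sill (1997) states that a minimum of maxima of increasing hyperplanes can approximate uniformly any continuous monotonic function on $[0,1]^D$ with partial derivatives bounded by $\alpha$. The construction spends $D+1$ hyperplanes on each of about $(D\alpha/\epsilon)^D$ grid points. Universality has since been proved for other monotonic architectures (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022; Igel, 2024; Sartor et al., 2025; Alavi et al., 2026). These results also rest on grids. For example, Mikulincer and Reichman use $(D+2)(\sqrt D/\epsilon)^D$ threshold units for a 1-Lipschitz target.

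For mean error at fixed accuracy, approximants of size $\exp(\tilde O(\sqrt D))$ are known on the Boolean cube (Bshouty and Tamon, 1996) and on $[0,1]^D$ (Kunsch, 2019). They come from signed expansions and need not be monotonic. On the Boolean cube, Lange, Rubinfeld and Vasilyan (2022) correct such an approximant to a monotonic function, computed by a circuit that uses negations. Their method depends on the fact that two comparable typical points differ in only $O(\sqrt D)$ coordinates. On $[0,1]^D$, such points can differ in every coordinate.

This paper proves a bound of $\exp(\tilde O(D^{2/3}))$ on $[0,1]^D$, using only Sill's units and with no smoothness assumption. To our knowledge it is the first subexponential bound for monotonic approximants on this domain. We pay for it by measuring mean error and by allowing unrestricted depth. The key step writes the target, approximately, as an iterated majority vote over coarsely rounded copies of itself. The rounding may be so coarse that a single copy says almost nothing about the target.

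Several ingredients come from earlier work.

- Low-order approximation of monotonic functions is due to Bshouty and Tamon. Repair by local matching is due to Lange, Rubinfeld and Vasilyan.
- Berkowitz (1982) removed negations on one layer of the Boolean cube, and Kardeş (2026, Lemma 5.1) treats a band of layers. Lemma 3.4 below is the same induction on a product of chains.
- Gopalan et al. (2016) used iterated majorities to compute functions whose sensitivity is small at every point. We have control only on average, so we view the vote as the thresholding scheme of Merriman, Bence and Osher (1992). Lemma 3.3 adapts to a finite Markov chain the energy inequality of Esedoğlu and Otto (2015) and the square-root-in-time estimate of Laux and Otto (2016).

Section 2 defines the networks. Section 3 states and proves the approximation theorem. Section 4 gives lower bounds, and Section 5 lists what remains open.

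## 2 Architecture and Circuit Conventions

A *deep monotonic network* is a finite sequence of units, the last of which is the output. Each unit is either a hyperplane $\mathbf w\cdot\mathbf x-\tau$ with $\mathbf w\ge0$, or the maximum or minimum of two earlier units. The *size* is the number of units. A three-layer network of Sill with $H$ hyperplanes is a special case of size $2H-1$.

Zero weights are allowed, as they are in Sill's proof. They can be made positive with an arbitrarily small uniform change in the output. Decreasing monotonicity in an input is handled by reflecting that input.

Most of the construction takes place on a grid $\Omega=\{0,\dots,L-1\}^D$. There $\mathbb E$, $\Pr$ and the $L^2$ norm $\|\cdot\|$ refer to the uniform distribution. We write $[\,\cdot\,]$ for an indicator.

A *circuit* on a grid has as inputs the bits $[x_d\ge j]$ and the constants 0 and 1. Its gates are NOT and binary AND and OR. It is *monotone* if it has no NOT gates. We use three standard facts:

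- The function $\mathrm{Th}_a$, which tests whether at least $a$ of $\nu$ bits equal 1, has a monotone circuit of size $O(\nu^2)$.
- Negations can be moved to the inputs by doubling the number of AND and OR gates.
- A computation taking time $T$, with any fixed auxiliary data, can be performed by a circuit of size polynomial in $T$ and the input length.

We also use the following result of Ghaffari (2022), in the form stated by Lange and Vasilyan (2023, Theorem 3).

**Theorem 2.1 (local matching)** There is an algorithm with the following property. It has query access to the neighbor lists of a graph with $V$ vertices and degrees at most $\Delta$, and it receives a vertex and a random string of length $\mathrm{poly}(\Delta,\log V)$. In time $\mathrm{poly}(\Delta,\log V)$ it names a partner for the vertex or reports that there is none. For at least half of the strings, the answers over all vertices form a maximal matching.

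## 3 Universal Approximation in Subexponential Size

We write $x\le y$, and say that $y$ *dominates* $x$, when $x_d\le y_d$ for all $d$. A function $m$ is *monotonic* if $x\le y$ implies $m(x)\le m(y)$.

**Theorem 3.1** There is an absolute constant $C$ such that the following holds. Let $D\ge1$ and $0<\epsilon\le1/2$. Let $\mu$ be a product probability measure on $[0,1]^D$, and let $m:[0,1]^D\to[0,1]$ be a monotonic Borel function. Then there is a deep monotonic network $m_{net}$, with values in $[0,1]$, such that

$$\int|m-m_{net}|\,d\mu\le\epsilon,\qquad \operatorname{size}(m_{net})\le\exp\!\Big(C\,(D/\epsilon)^{2/3}\log^2(D/\epsilon)\Big).$$

Each hyperplane of the network involves at most one input.

In particular, the mean squared error is at most $\epsilon$, and $|m-m_{net}|\le\sqrt\epsilon$ outside a set of probability at most $\sqrt\epsilon$.

The proof balances two costs. Cut each axis into about $q$ cells, and ignore $\epsilon$ and logarithms for the moment. About $D/q^2$ rounds of voting reduce the target to functions that see almost all inputs only through their cells. Each of these functions has a monotone circuit of size about $\exp(q\sqrt D)$. Either extreme choice of $q$ gives exponential size, but at $q=D^{1/6}$ both exponents equal $D^{2/3}$.

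All implied constants below are absolute. Put $\Lambda=\log(D/\epsilon)$, $N=(D/\epsilon)^{2/3}$ and

$$L=\lceil D/\epsilon\rceil,\quad q=\lceil D^{1/6}\epsilon^{-2/3}\Lambda^{1/2}\rceil,\quad n=\lceil N\Lambda\rceil,\quad t=\lceil6q\sqrt{D\Lambda}\rceil,\quad R=\lceil n^3/\epsilon^2\rceil .$$

Then $D,L,q,n,R$ are all at most $e^{O(\Lambda)}$, and

$$n+t=O(N\Lambda),\qquad \frac{\Lambda\sqrt D}{q\sqrt n}\le\epsilon. \tag{1}$$

### 3.1 Choosing the cells

A *system of cells* is a partition of each axis of $\Omega$ into intervals. Let $X$ be uniform on $\Omega$. Obtain $X^{(d)}$ from $X$ by redrawing coordinate $d$ uniformly within its cell, and define

$$I(F)=\sum_{d=1}^D\mathbb E|F(X)-F(X^{(d)})| .$$

Obtain $X'$ from $X$ by redrawing each coordinate within its cell, independently with probability $\delta$. Let $P_\delta$ be the corresponding Markov operator, which is symmetric. If the coordinates are treated one at a time, every intermediate point is uniform. Hence

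$$\mathbb E|F(X)-F(X')|\le\delta I(F). \tag{2}$$

**Lemma 3.2** Let $F:\Omega\to[0,1]$ be monotonic. With one cell per axis, $I(F)\le\sqrt D$. There is also a system with at most $4q$ cells per axis for which $I(F)\le2\sqrt D/q$.

**Proof:** Let $M_d(u)=\mathbb E[F\mid X_d=u]-\mathbb EF$ and $s_d=\|M_d\|$. Each $M_d$ is nondecreasing. The functions $M_d(X_d)$ are the projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Therefore $\sum_d s_d^2\le1/4$ and $\sum_d s_d\le\sqrt D/2$.

Once the old and new values of coordinate $d$ are given, monotonicity fixes the sign of $F(X)-F(X^{(d)})$. So for any system of cells,

$$\mathbb E|F(X)-F(X^{(d)})|=\mathbb E|M_d(X_d)-M_d(X^{(d)}_d)| . \tag{3}$$

This is at most $2s_d$, which proves the first claim.

For the second claim, use one cell on any axis with $s_d=0$. Otherwise put $Z=M_d/s_d$, and let $\kappa$ be $q\arctan Z$ rounded toward zero to an integer. The function $\kappa$ is nondecreasing and takes at most $2\lfloor\pi q/2\rfloor+1\le4q$ values. Take its level sets as the cells.

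The mean value theorem gives $|Z-\tan(\kappa/q)|\le(1+Z^2)/q$, and the right side has expectation $2/q$. Redrawing within a cell leaves $\kappa$ unchanged, so (3) is at most $4s_d/q$. Summing over $d$ proves the claim. ∎

### 3.2 Repeated voting

Fix a system of cells and $\delta\in[0,1]$. For a Boolean function $g$ on $\Omega$, define

$$\mathcal E(g)=\tfrac12\Pr[g(X)\ne g(X')].$$

One round of voting can change $g$ on a set of measure comparable to $\mathcal E(g)$. The next lemma shows that $n$ rounds cost only a factor of $\sqrt n$ more.

**Lemma 3.3** Let $g_0,\dots,g_n$ be Boolean functions and $v_0,\dots,v_{n-1}$ real functions on $\Omega$, with $g_{k+1}=[v_k>1/2]$. Put

$$H=\mathcal E(g_0)+2\sum_{k<n}\mathbb E|v_k-P_\delta g_k| .$$

Then $\Pr[g_n\ne g_0]\le12\sqrt n\,H$.

**Proof:** Let $Q=P_{\delta'}$ with $1-\delta'=\sqrt{1-\delta}$. Then $Q$ is symmetric and $Q^2=P_\delta$. The functions $u_k=Qg_k$ take values in $[0,1]$, and

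$$\mathcal E(g_k)=\mathbb Eg_k-\|u_k\|^2=\mathbb E\,u_k(1-u_k).$$

Expanding the square gives

$$\mathcal E(g_{k+1})-\mathcal E(g_k)+\|u_{k+1}-u_k\|^2=\mathbb E\,(g_{k+1}-g_k)(1-2P_\delta g_k).$$

At every point, $(g_{k+1}-g_k)(1-2v_k)\le0$. The right side is therefore at most $2\,\mathbb E|v_k-P_\delta g_k|$. Summing over rounds, we obtain

$$\mathcal E(g_k)\le H\ \text{ for all }k,\qquad\sum_{k<n}\|u_{k+1}-u_k\|^2\le H. \tag{4}$$

Let $\phi(u)=3u^2-2u^3$. On $[0,1]$ we have $\phi'(u)=6u(1-u)$ and $|\phi''|\le6$. Also $\|u_k(1-u_k)\|^2\le H/4$. Taylor's theorem and the Cauchy–Schwarz inequality give

$$\mathbb E|\phi(u_{k+1})-\phi(u_k)|\le3\sqrt H\,\|u_{k+1}-u_k\|+3\|u_{k+1}-u_k\|^2 .$$

By (4) and Cauchy–Schwarz in $k$, it follows that $\mathbb E|\phi(u_n)-\phi(u_0)|\le3(\sqrt n+1)H$.

Now obtain $Y$ from $X$ by one step of $Q$. By symmetry, $Y$ is uniform, and given $Y$ the bit $g_k(X)$ has mean $u_k(Y)$. Thus $\mathbb E|g_k(X)-u_k(Y)|=2\mathcal E(g_k)$. Since $\phi(u)-u=u(1-u)(2u-1)$, we get

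$$\mathbb E|g_k(X)-\phi(u_k(Y))|\le3H.$$

Applying this at $k=0$ and $k=n$ yields $\mathbb E|g_n-g_0|\le6H+3(\sqrt n+1)H\le12\sqrt n\,H$. ∎

### 3.3 Removing negations on a band

Consider a grid $\prod_d\{0,\dots,q_d-1\}$. It has $\nu=\sum_d(q_d-1)$ input bits $[z_d\ge j]$, where $1\le j<q_d$. Exactly $|z|=\sum_dz_d$ of them equal 1.

**Lemma 3.4** Let $A$ be a subset of this grid, recognized by a circuit of size $S$. Suppose that $b-t\le|z|\le b$ for all $z\in A$, where $b$ is an integer. Then some monotone circuit of size $(S+1)(\nu+2)^{O(t)}$ accepts all of $A$ and rejects every $z$ with $|z|\le b$ that dominates no point of $A$.

**Proof:** By taking an OR over at most $t+1$ layers, we may assume that $|z|=a$ throughout $A$, where $b-t\le a\le b$. Call $z$ *clear* if it dominates no point of $A$. We construct monotone circuits $C_s$ that accept $A$ and reject all clear $z$ with $|z|\le a+s$.

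For $C_0$, move the negations in the given circuit to the inputs. Replace each negated bit by $\mathrm{Th}_a$ of the other $\nu-1$ bits. This changes no value when $|z|=a$. Then take the AND with $[|z|\ge a]$.

Let $z^{d,j}$ be $z$ with $z_d$ replaced by $\min(z_d,j-1)$. A circuit is evaluated at $z^{d,j}$ by setting some of its inputs to 0. Define

$$C_{s+1}(z)=C_0(z)\wedge\mathrm{Th}_{\nu-a}\big((C_s(z^{d,j}))_{d,j}\big).$$

If $z\in A$, then $\nu-a$ of its bits vanish. For each of them $z^{d,j}=z$, so $z$ is accepted.

A clear $z$ with $|z|\le a$ is rejected by $C_0$. If $z$ is clear and $a<|z|\le a+s+1$, then at least $a+1$ of its bits equal 1. For each of them, $z^{d,j}$ is clear and $|z^{d,j}|\le a+s$. At most $\nu-a-1$ of the copies of $C_s$ can therefore accept, and $z$ is rejected.

Each step multiplies the size by at most $(\nu+2)^{O(1)}$, so $C_{b-a}$ is the required circuit. ∎

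### 3.4 Approximating one level set

**Lemma 3.5** Fix a system with at most $4q$ cells per axis. Let $f:\Omega\to\{0,1\}$ be monotonic. Let $p$ be computed by a circuit of size $S$, and put $\eta=\Pr[p\ne f]$. Then there is a monotone circuit $g$ of size $(S+1)^{O(1)}e^{O(N\Lambda^2)}$ with

$$\Pr[g\ne f]=O\Big(\epsilon+\sqrt n\,\eta+\frac{\Lambda I(f)}{\sqrt n}\Big).$$

**Proof:**

*Step 1: discarding nearby violations.* Put $h=n+t$. Form a graph on $\Omega$ by joining $x$ and $y$ whenever $x\le y$, $p(x)=1$, $p(y)=0$, and the two points differ in at most $h$ coordinates. The degrees are at most $(DL)^h$. A neighbor list can be computed by enumerating the candidates and evaluating $p$ on them.

Fix a string for which Theorem 2.1 yields a maximal matching. Let $A$ be the set of unmatched points with $p=1$, and $B$ the set of unmatched points with $p=0$. By maximality, no edge joins $A$ to $B$. By Theorem 2.1 and (1), $A$ has a circuit of size

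$$\big((S+1)(DL)^h\big)^{O(1)}=(S+1)^{O(1)}e^{O(N\Lambda^2)}.$$

Since $f$ is monotonic, every edge has an endpoint at which $p\ne f$. The matched points therefore have measure at most $2\eta$. It follows that each of

$$g_0^-=1_A,\qquad g_0^+=1-1_B$$

differs from $f$ with probability at most $3\eta$.

*Step 2: voting over random roundings.* Put $\delta=\min\{1,\log(4RD)/n\}$. Define a random map $\psi:\Omega\to\Omega$ as follows. Select each axis independently with probability $\delta$. On each selected axis, independently, choose a uniform representative of every cell and send the whole cell to it. Leave the other coordinates unchanged. Every such map preserves order and cells. For each fixed $x$, the point $\psi x$ has distribution $P_\delta(x,\cdot)$.

Draw independent copies $\psi_{k,j}$ for $0\le k<n$ and $1\le j\le R$, and set

$$v_k^\pm(x)=\frac1R\sum_{j=1}^Rg_k^\pm(\psi_{k,j}x),\qquad g_{k+1}^\pm=[v_k^\pm>1/2].$$

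Unrolling this recursion expresses $g_n^\pm(x)$ as a tree of majority gates with $R^n$ leaves. The leaves carry the values $g_0^\pm(\Psi x)$, where $\Psi$ ranges over the compositions $\psi_{0,j_0}\circ\dots\circ\psi_{n-1,j_{n-1}}$.

Call an axis *untouched* by $\Psi$ if none of its $n$ factors selects that axis. On an untouched axis $\Psi$ is the identity. On any other axis it is constant on each cell. We claim that the maps can be fixed so that:

- (i) every $\Psi$ has fewer than $n$ untouched axes;
- (ii) $\sum_\pm\sum_{k<n}\mathbb E|v_k^\pm-P_\delta g_k^\pm|\le2n/\sqrt R$.

Property (i) is automatic if $\delta=1$. Otherwise, a union bound over leaves and over sets of $n$ axes shows that it fails with probability at most

$$R^nD^ne^{-\delta n^2}=4^{-n}\le1/4.$$

For (ii), condition on the maps of the rounds before $k$. Then $v_k^\pm(x)$ is an average of $R$ independent bits with mean $P_\delta g_k^\pm(x)$, so its expected absolute deviation is at most $1/(2\sqrt R)$. The sum in (ii) thus has expectation at most $n/\sqrt R$. By Markov's inequality, (ii) fails with probability at most $1/2$. This proves the claim.

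By (2) and Step 1, $\mathcal E(g_0^\pm)\le\delta I(f)/2+3\eta$. We also have $\delta=O(\Lambda/n)$ and $n^{3/2}/\sqrt R\le\epsilon$. Lemma 3.3 and (ii) now give

$$\Pr[g_n^\pm\ne f]=O\Big(\epsilon+\sqrt n\,\eta+\frac{\Lambda I(f)}{\sqrt n}\Big). \tag{5}$$

*Step 3: monotone circuits for the leaves.* Number the cells on each axis $0,1,\dots$ in increasing order. Let $\operatorname{ht}(x)$ be the sum of the cell numbers of the coordinates of $x$. This is a sum of $D$ independent variables with values in $[0,4q]$. By Hoeffding's inequality, it deviates from its mean by more than $t/2$ with probability at most $2e^{-9\Lambda/8}\le2\epsilon$. Hence there is an integer $b$ for which

$$W=\{x:\ b-t\le\operatorname{ht}(x)\le b\}$$

has probability at least $1-2\epsilon$. Every $\Psi$ preserves $\operatorname{ht}$.

For each leaf $\Psi$ we construct a monotone circuit $\ell_\Psi$ such that

$$g_0^-(\Psi x)\le\ell_\Psi(x)\le g_0^+(\Psi x)\qquad\text{for all }x\in W. \tag{6}$$

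Let $J$ be the set of untouched axes, and let $z(x)$ be the vector of cell numbers of $x$ outside $J$. The point $\Psi x$ depends only on $u=x_J$ and $z=z(x)$, so we write it as $\Psi(u,z)$. It is nondecreasing in $(u,z)$. Its height is $\operatorname{ht}(u)+|z|$, where $\operatorname{ht}(u)$ is the sum of the cell numbers over $J$.

For each of the at most $L^n$ values of $u$, put

$$A_u=\{z:\ \Psi(u,z)\in A\cap W\}.$$

This set has a circuit only $(DL)^{O(1)}$ gates larger than that of $A$. Apply Lemma 3.4 to $A_u$, with $b-\operatorname{ht}(u)$ in place of $b$, and call the resulting circuit $\Gamma_u$. Define

$$\ell_\Psi(x)=\bigvee_u\big([x_J\ge u]\wedge\Gamma_u(z(x))\big).$$

Because cells are intervals, the input bits of $z(x)$ are among the input bits of $x$. So $\ell_\Psi$ is a monotone circuit.

Let $x\in W$. If $\Psi x\in A$, then the term $u=x_J$ accepts. This proves the left inequality in (6).

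For the right inequality, suppose that the term $u$ accepts. Then $u\le x_J$, and so

$$|z(x)|=\operatorname{ht}(x)-\operatorname{ht}(x_J)\le b-\operatorname{ht}(u).$$

By Lemma 3.4, $z(x)$ dominates some $z'\in A_u$. The point $x'=\Psi(u,z')$ lies in $A\cap W$ and satisfies $x'\le\Psi x$. Outside $J$, these two points differ only on axes where their cell numbers differ. There are at most $\operatorname{ht}(x)-\operatorname{ht}(x')\le t$ such axes. By (i), the two points differ in at most $n+t=h$ coordinates in all. No edge joins $A$ to $B$, so $\Psi x\notin B$. This proves (6).

*Step 4: assembling the circuit.* Let $g$ be the majority tree of Step 2 with $\ell_\Psi$ placed at each leaf $\Psi$. It is a monotone circuit. Majority gates preserve inequalities, so (6) gives $g_n^-\le g\le g_n^+$ on $W$. Consequently

$$\Pr[g\ne f]\le2\epsilon+\Pr[g_n^-\ne f]+\Pr[g_n^+\ne f],$$

and (5) gives the stated error. The size of $g$ is at most

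$$R^{O(n)}\,L^n\,(4qD+2)^{O(t)}\,\big((S+1)(DL)^h\big)^{O(1)},$$

which is $(S+1)^{O(1)}e^{O(N\Lambda^2)}$ by (1). ∎

### 3.5 Proof of Theorem 3.1

It suffices to obtain error $O(\epsilon)$ with size $e^{O(N\Lambda^2)}$. Dividing $\epsilon$ by an absolute constant then changes only $C$.

*Reduction to the grid.* Let $\chi_d:[0,1]\to[0,1]$ be the quantile function of the marginal $\mu_d$, and let $\chi=(\chi_1,\dots,\chi_D)$. Draw $x$ from $\mu$ and, independently, draw $\xi$ uniformly from $[0,1]^D$. Put

$$U_d=\mu_d([0,x_d))+\xi_d\,\mu_d(\{x_d\}),\qquad\iota_d=\min\{\lfloor LU_d\rfloor,L-1\}.$$

This is the usual randomized probability integral transform. The vector $U$ is uniform on $[0,1]^D$, and $\chi(U)=x$ almost surely. Thus $\iota$ is uniform on $\Omega$. For fixed $\xi$, each $\iota_d$ is a nondecreasing function of $x_d$.

Define the monotonic function $F_0(i)=m(\chi(i/L))$ on $\Omega$. The $L^D$ cubes of side $1/L$ form at most $DL^{D-1}$ chains in the direction $(1,\dots,1)$. Along each chain, the oscillations of $m\circ\chi$ on the cubes telescope to at most 1. Therefore

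$$\mathbb E|m(x)-F_0(\iota)|\le D/L\le\epsilon. \tag{7}$$

*Smoothing.* Put $\rho=\epsilon/\sqrt D$ and let $F=P_\rho F_0$, using one cell per axis. Then $F:\Omega\to[0,1]$ is monotonic. By (2) and Lemma 3.2,

$$\mathbb E|F-F_0|\le\epsilon. \tag{8}$$

Write $F_0=\sum_TF_T$ for the orthogonal (Hoeffding) decomposition, indexed by sets $T$ of axes. The component $F_T$ depends only on the coordinates in $T$ and is bounded in absolute value by $2^{|T|}$. We have $F=\sum_T(1-\rho)^{|T|}F_T$. Keep only the terms with

$$|T|\le r=\min\big\{D,\ \lceil\rho^{-1}\log(2\sqrt n/\epsilon)\rceil\big\}.$$

The discarded part has norm at most $\epsilon/(2\sqrt n)$. Since $\min\{D,\sqrt D/\epsilon\}\le D^{1/3}(\sqrt D/\epsilon)^{2/3}=N$, we have $r=O(N\Lambda)$.

The retained terms are at most $(D+1)^r$ tables, each with at most $L^r$ entries. Round each entry to a binary fraction with $O(r\Lambda)$ digits, with error at most $\epsilon/(2\sqrt n\,(D+1)^r)$. The sum $\tilde F$ of the rounded tables satisfies

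$$\mathbb E|F-\tilde F|\le\epsilon/\sqrt n.$$

For every $\theta$, the function $p_\theta=[\tilde F>\theta]$ has a circuit of size $e^{O(r\Lambda)}=e^{O(N\Lambda^2)}$.

*Level sets.* Now take the system of at most $4q$ cells per axis that Lemma 3.2 provides for $F$. Put $f_\theta=[F>\theta]$ and

$$e(\theta)=\sqrt n\,\Pr[p_\theta\ne f_\theta]+\frac{\Lambda I(f_\theta)}{\sqrt n}.$$

Integrating over levels and using (1), we find

$$\int_0^1e(\theta)\,d\theta\le\sqrt n\,\mathbb E|F-\tilde F|+\frac{\Lambda I(F)}{\sqrt n}\le3\epsilon.$$

So there is an $\omega\in(0,1)$ for which the levels $\theta_j=(j-\omega)/L$, $1\le j\le L$, satisfy $\frac1L\sum_je(\theta_j)\le3\epsilon$.

Apply Lemma 3.5 to each pair $(f_{\theta_j},p_{\theta_j})$ to obtain monotone circuits $g^{(j)}$, and put $G=\frac1L\sum_jg^{(j)}$. The function $\frac1L\sum_jf_{\theta_j}$ is everywhere within $1/L$ of $F$. Hence $\mathbb E|G-F|=O(\epsilon)$. With (7) and (8), this gives

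$$\mathbb E|m(x)-G(\iota)|=O(\epsilon).$$

Fix a value of $\xi$ for which the same bound holds when the expectation is over $x$ alone.

*The network.* The average $G$ can be written with maxima and minima:

$$G=\max_{1\le j\le L}\min\big\{j/L,\ \mathrm{Th}_j(g^{(1)},\dots,g^{(L)})\big\}.$$

Reading AND as minimum and OR as maximum, we obtain $G(\iota)$ from constants and the bits $[\iota_d\ge j]$ using $e^{O(N\Lambda^2)}$ units.

As a function of $x$, each of these bits has the form $[x_d>a]$ or $[x_d\ge a]$. Replace it, respectively, by

$$\min\{1,\max\{0,\gamma(x_d-a)\}\}\quad\text{or}\quad\min\{1,\max\{0,\gamma(x_d-a)+1\}\},$$

where $\gamma>0$. The result is a deep monotonic network with values in $[0,1]$, and its size does not depend on $\gamma$. As $\gamma\to\infty$, its output tends pointwise to $G(\iota)$. By dominated convergence, some finite $\gamma$ adds at most $\epsilon$ to the mean error. ∎

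## 4 Lower Bounds

The following bounds show which features of Theorem 3.1 are forced. They use known methods and are included for comparison. Part (b) uses the random disjunctions of Talagrand (1996), and its exponent agrees with the lower bound for learning of Blais et al. (2015).

**Proposition 4.1** There is a constant $c>0$ such that the following hold for all large $D$.

(a) There is a monotonic polynomial $m:[0,1]^D\to[0,1]$, with partial derivatives at most 1, for which uniform error $1/8$ requires size at least $2^D/D^3$. The same size is required for mean error $1/8$ under a suitable non-product distribution.

(b) If $D^{-1/2}\le\epsilon\le c$, then some monotonic $m:[0,1]^D\to[0,1]$ requires size at least $\exp(c\sqrt D/\epsilon)$ for mean error $\epsilon$ under Lebesgue measure.

(c) Consider three-layer networks whose hyperplanes each involve at most one input, as in Sill's construction. For some monotonic $m:[0,1]^D\to[0,1]$, they require $2^{cD/\log D}$ groups for mean error $1/200$ under Lebesgue measure.

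**Proof:** Restrict a network of size at most $S\le2^D$ to a set $\prod_d\{a_d,b_d\}$, and threshold its output at $1/2$. This produces an AND–OR circuit over linear threshold functions on $\{0,1\}^D$. There are at most $2^{D^2}$ such threshold functions, so at most $(2^{D^2}+2S^2)^S\le2^{2D^2S}$ Boolean functions arise. Against a Boolean target, thresholding at most doubles the mean error.

(a) Take the uniform distribution on the $M=\binom D{\lfloor D/2\rfloor}$ points of the middle layer of $\{0,1\}^D$. Every Boolean labeling of this layer extends to a monotonic Boolean function. The multilinear extension of that function is monotonic, takes values in $[0,1]$, and has partial derivatives at most 1. By Hoeffding's inequality, a fixed Boolean function is within $1/4$ of at most a fraction $e^{-M/8}$ of the labelings. Approximating all of them thus requires $2^{2D^2S}\ge e^{M/8}$, which gives the claim.

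In (b) and (c), the target is $m(x)=f([x_1\ge1/2],\dots,[x_D\ge1/2])$ for a monotonic Boolean function $f$. Choose $a_d\in[0,1/2)$ and $b_d\in[1/2,1]$ uniformly and independently. By averaging, a network with mean error $\epsilon$ has mean error at most $\epsilon$ on some set $\prod_d\{a_d,b_d\}$.

(b) Let $w$ be an integer with $\sqrt D\le w\le D/4$. The points $z\in\{0,1\}^D$ with $0\le|z|-\lceil D/2\rceil\le D/(4w)$ have total probability at least $c_1\sqrt D/w$, for an absolute $c_1\in(0,1)$. Such a point equals 1 throughout a random $w$-subset of the axes with probability $\prod_{i<w}\frac{|z|-i}{D-i}$. Over these points, this probability lies between its minimum $\pi_0$ and $(1+1/w)^w\pi_0\le e\pi_0$.

Draw $\lfloor1/(6\pi_0)\rfloor$ independent $w$-subsets, and form the conjunction of the bits in each. For large $D$, each of the points above satisfies exactly one conjunction with probability at least $1/14$. We can therefore fix the subsets so that the disjoint sets $V_j$, on which only the $j$th conjunction holds, have total probability $\sigma\ge c_1\sqrt D/(14w)$. Each $V_j$ has probability at most $2^{-w}$.

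Let $f$ be the disjunction of a uniformly random subfamily of the conjunctions. Its values on the sets $V_j$ are independent fair bits. By Hoeffding's inequality, a fixed Boolean function is within $\sigma/4$ of $f$ with probability at most $\exp(-\sigma2^w/8)$.

Take $w=\lfloor c_1\sqrt D/(112\epsilon)\rfloor$, which lies in the permitted range when $c$ is small. Then $\sigma\ge8\epsilon$. Approximating every such $f$ requires $S>2^D$ or $2^{2D^2S}\ge\exp(\epsilon2^w)$, and either inequality gives the claim.

(c) After restriction and thresholding, a network of this kind with $K$ groups is a CNF with at most $K$ clauses. O'Donnell and Wimmer (2007) give a monotonic Boolean function of $D$ bits for which every CNF or DNF with error at most $0.01$ under the uniform distribution has size $2^{\Omega(D/\log D)}$. Take this function as $f$. ∎

## 5 Conclusion

Maxima and minima of increasing hyperplanes approximate every bounded monotonic function of $D$ independent inputs, to any fixed mean error, with $\exp(O(D^{2/3}\log^2D))$ units. The grid construction uses $\exp(\Theta(D\log D))$. By Proposition 4.1, the saving is impossible for uniform error or for arbitrary input distributions. With single-input hyperplanes, it is also impossible in three layers.

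The result is not known to be optimal. At fixed accuracy, the correct power of $D$ lies between $1/2$ and $2/3$, and we have not determined it. Our proof also gives no useful bound on depth, because it simulates an adaptive matching algorithm. It remains open whether three layers with general nonnegative hyperplanes can achieve subexponential size. Finally, the theorem concerns representation, and it does not show that gradient-based training will find these networks.
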